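# Barrier Functions of Lipschitz Closed Loops Can Be Synthesized at Nearly the Cost of Level-Dependent Certification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A given discrete-time barrier function can be certified from samples whose density decreases away from its zero level set. Placing these samples requires knowing the function. We show that, for a fixed feedback law, this knowledge is worth at most a logarithmic factor. We assume a known Lipschitz bound and exact samples at chosen state–disturbance pairs in a $d$-dimensional cube. We also assume that some unknown barrier satisfies a prescribed decay condition, with positive rate and margin $\delta$, on the whole cube. Our algorithm returns a certified barrier with a relaxed decay rate. For fixed $d$, it uses $O(\log(1/\delta))$ times as many samples as the smallest level-dependent net of the cube for *any* such barrier. If $d\ge2$ and some barrier has a regular zero level set, it attains the optimal order $\delta^{-(d-1)}$. A variant certifies invariance without being given any decay rate. An example with a disturbance and a two-slope decay function shows that the logarithm is necessary in general. The guarantee is impossible if decay holds only inside the invariant set, or if the feedback law must also be found.

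## I. Introduction

The safety of a controlled system is commonly established by exhibiting a control invariant (CI) set that contains the initial states and excludes the unsafe ones [1]. Control barrier functions describe such a set as a sublevel set, and reduce its invariance to a one-step inequality [2], [3]. When the dynamics are available only through a simulator, this inequality is checked at samples and extended to the other states by Lipschitz continuity [4]; see [5] for a survey. For a margin $\delta$ in dimension $d$, a uniform grid has order $\delta^{-d}$ points.

Nonuniform grids do better. Iterative refinement was used in [6] for continuous-time systems. In discrete time, Mulagaleti and Del Prete [7] showed that the sample spacing can grow with the absolute value of the barrier. Their method needs a valid candidate in advance, and its cost depends on that candidate. They leave certified-by-construction synthesis and uncertain systems as future work.

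Several methods search for the certificate itself. Counterexample-guided schemes with termination guarantees are given in [8], and in [9] for Lyapunov functions of black-box systems. Subdivision [10] is used in [11] to build invariant sets from data, with a worst-case guarantee given by a uniform grid. These guarantees do not compare the cost of the search with that of the cheapest certificate. Such comparisons are known in Lipschitz optimization [12]–[14], where the objective function dictates the required density. For safety, a system has many barriers, and they call for dense samples in different places. Moreover, for Boolean transition systems, finding a short invariant can take exponentially many queries [15].

Our main contribution is an algorithm that competes with all barriers of a given closed loop at once, using exact samples and no template.

- Suppose that a barrier with prescribed positive decay rate and margin $\delta$ exists on the whole domain. Then a certified barrier with a relaxed rate is found with $O(\log(1/\delta))$ times the samples of the best level-dependent net of that domain. The factor does not grow as the rate tends to zero, and no stability is assumed inside the invariant set. Its constant is exponential in $d$. For regular barriers and $d\ge2$, the count is $O(\delta^{-(d-1)})$ (Theorem 1).
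- If only invariance is required, a variant that is not given the decay function competes with all monotone, 1-Lipschitz decay functions, including those with vanishing slope (Theorem 2).
- The exponent $d-1$ and, for general decay functions and disturbances, the logarithm are optimal, even for randomized procedures. The order $\delta^{-d}$ returns if decay is assumed only inside the invariant set, or if the controller is unknown (Theorem 3).

The key step is a rule for choosing where to sample along a counterexample. Walking backwards from the unsafe set, we keep only those under-resolved cells that are larger than all such cells met before. However long the counterexample is, there is at most one of them per scale, and every barrier calls for refining at least one of them, up to a constant factor in resolution.

The other ingredients are classical: cone envelopes [16], refinement along counterexamples [17], the counters used for weighted covering problems [18], and perturbed reachable sets as certificates [19].

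## II. Problem Statement

We consider a plant in closed loop with a given admissible feedback law $u(x)\in U$,
$$x^+=f(x,w):=\mathbf f(x,u(x),w),\qquad z=(x,w)\in Z:=D\times W.\tag{1}$$
The set $Z\subset\mathbb R^n\times\mathbb R^m$ is a closed cube of half-side $r_0$ and dimension $d=n+m$. The case $m=0$ is the setting of [7]. All norms and distances are taken in the maximum norm.

The map $f:Z\to\mathbb R^n$ is unknown, but is $L$-Lipschitz for a known $L\ge1$. A *sample* is an exact evaluation of $f$ at a chosen point. We are given a nonempty compact initial set $X_{\rm s}$, and a closed unsafe set $X_{\rm u}\supseteq\mathbb R^n\setminus D$ disjoint from it. Our bounds count samples, and computations on known objects are taken to be exact.

A *decay function* is a map $\alpha:\mathbb R\to\mathbb R$ with $\alpha(0)=0$ whose difference quotients lie in an interval $[\alpha_1,\alpha_2]\subseteq[0,1]$. We write $\varphi(y):=y-\alpha(y)$, which is nondecreasing.

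**Definition 1.** A function $h:\mathbb R^n\to\mathbb R$ is an *$(\alpha,\delta)$-barrier* if it is 1-Lipschitz, $h\le0$ on $X_{\rm s}$, $h>0$ on $X_{\rm u}$, and
$$h(f(x,w))-h(x)\le-\alpha(h(x))-\delta,\qquad\forall\,(x,w)\in Z.\tag{2}$$
A function $h$ is *$A$-regular* if $\operatorname{vol}\{x\in D:|h(x)|\le s\}\le As$ for all $s>0$.

The Lipschitz constant of $h$ is a normalization, since dividing $h$ by a constant rescales $\delta$ and preserves the slopes of $\alpha$. Let $S(b):=\{x:h(x)\le b\}$. For $\delta\ge0$, inequality (2) makes $S(0)$ invariant for (1) under all disturbances, so it is a CI set of the plant. As in the synthesis problem of [7], decay is required on all of $D$.

Samples are saved in [7] by certifying a weaker decay condition than the one that holds. To express this, suppose that $\alpha_1>0$, and choose
$$0\le\kappa_+<\alpha_1,\qquad0\le\kappa_-\le1-\alpha_2.\tag{3}$$
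Define $\kappa:=\max\{\kappa_+,\kappa_-\}<1$ and
$$\rho(y):=\max\{\kappa_+y,-\kappa_-y\},\qquad\bar\alpha:=\alpha-\rho,\qquad\psi:=\varphi+\rho.$$
Then $\bar\alpha$ is a decay function with slopes at least $\alpha_1-\kappa_+>0$. With each barrier we associate the *resolution*
$$\mu_h(z):=\delta+\max\{\rho(h(x)),\,\rho(h(f(z)))\}.\tag{4}$$

**Definition 2.** For $\mu:Z\to[\delta,\infty)$ with $\delta>0$, a *$\mu$-net* is a subset of $Z$ that contains, for every $z\in Z$, a point within distance $\mu(z)/L$ of $z$. The smallest size of a $\mu$-net is denoted by $V(\mu)$.

Consider linear rates $\alpha$ and $\bar\alpha=\alpha+\kappa_-$ on $S(0)$. Read in our norm, [7, Prop. 2] requires each $x\in S(0)$ to have a sample at distance at most
$$\frac{\delta+\kappa_-|h(x)|}{L+1-\bar\alpha}\le\frac{\mu_h(x)}{L}.\tag{5}$$
A dataset that obeys this rule in $S(0)$, and its counterpart with $\kappa_+$ outside, is therefore a $\mu_h$-net. It has at least $V(\mu_h)$ points, however the levels and samples are chosen. Note that $V(\mu_h)$ includes the exterior of $S(0)$, whereas [7] checks only $S(0)$.

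**Problem 1.** Let $\delta>0$ be given, with no candidate barrier.

(**Synthesis**) Given also $\alpha$ and $\kappa_\pm$, compute an $(\bar\alpha,0)$-barrier from a number of samples comparable to the minimum of $V(\mu_h)$ over all $(\alpha,\delta)$-barriers $h$.

(**Verification**) Without being given $\alpha$, compute an invariant set that contains $X_{\rm s}$ and avoids $X_{\rm u}$, with an analogous guarantee.

## III. Synthesis problem

Throughout this section, $\alpha_1>0$ and (3) holds.

### A. Synthesis framework

The *dyadic cubes* of depth $j$ are obtained by bisecting $Z$ in every coordinate $j$ times. Such a cube $Q$ has half-side $r_Q=2^{-j}r_0$ and center $z_Q=(x_Q,w_Q)$. We write
$$y_Q:=f(z_Q),\qquad e_Q:=(L+1)r_Q,\qquad J:=\left\lceil\log_2\frac{2(L+1)r_0}{\delta}\right\rceil,$$
and take $\delta<2(L+1)r_0$, so that $J\ge1$. A cube has depth less than $J$ if and only if $2e_Q>\delta$.

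For $\mu:Z\to[\delta,\infty)$, we call $Q$ *$\mu$-coarse* if $\mu(z)<2e_Q$ for some $z\in Q$. Let $N_j(\mu)$ be the number of $\mu$-coarse cubes of depth $j$. It vanishes for $j\ge J$.

Given a partition $\mathcal P$ of $Z$ into dyadic cubes, our candidate is
$$\hat h(x):=\min\Big\{\operatorname{dist}(x,X_{\rm s}),\ \min_{Q\in\mathcal P}\big(c_Q+\|x-y_Q\|\big)\Big\},\tag{6}$$
where the coefficients solve
$$c_Q=\psi(\hat h(x_Q))-e_Q,\qquad Q\in\mathcal P.\tag{7}$$
The next result shows that the decay condition holds by construction.

**Proposition 1.** Equations (6)–(7) have a unique solution. The function $\hat h$ is an $(\bar\alpha,0)$-barrier provided that
$$c_Q+\operatorname{dist}(y_Q,X_{\rm u})>0,\qquad\forall\,Q\in\mathcal P.\tag{8}$$

*Proof.* The slopes of $\psi$ lie in $[0,1-\alpha_1+\kappa_+]$. Hence the right-hand side of (7) is a contraction in the vector $c$, and has a unique fixed point. The function $\hat h$ is 1-Lipschitz and nonpositive on $X_{\rm s}$, and (8) makes it positive on $X_{\rm u}$. For $z=(x,w)\in Q$,
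$$\hat h(f(z))\le c_Q+Lr_Q=\psi(\hat h(x_Q))-r_Q\le\psi(\hat h(x)),$$
which is (2) for $(\bar\alpha,0)$. ∎

Suppose now that (8) fails at a cube $Q_0$. We trace the failure backwards in time. If $\hat h(x_Q)=\operatorname{dist}(x_Q,X_{\rm s})$, then $Q$ has no predecessor. Otherwise, fix a cube $Q'\in\mathcal P$ with $\hat h(x_Q)=c_{Q'}+\|x_Q-y_{Q'}\|$ as its *predecessor*. Following predecessors from $Q_0$ gives a *chain* $Q_0,Q_1,\dots$, which is finite or eventually periodic.

We *flag* a cube if it is too large for the current candidate, that is, if
$$e_Q>\delta+\rho(\hat h(x_Q)).\tag{9}$$
Splitting all flagged cubes would resolve the zero level set of $\hat h$, which need not resemble that of an inexpensive barrier. We use only a few of them.

**Definition 3.** A cube $Q_k$ of the chain is a *record* if it is flagged and strictly larger than every flagged $Q_l$ with $l<k$.

There is at most one record of each depth, and all records occur before the chain repeats a cube. The following result is the basis of the method.

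**Proposition 2.** For every $(\alpha,\delta)$-barrier $h$, the chain has a $\mu_h$-coarse record.

*Proof.* We index all quantities by $k$ instead of $Q_k$, and set
$$v_k:=\hat h(x_k),\quad a_k:=h(y_k)-c_k,\quad b_k:=h(x_k)-v_k,\quad\eta_k:=e_k-\delta-\rho(v_k).$$
Thus $Q_k$ is flagged if and only if $\eta_k>0$. We use three facts.

(i) We have $a_0>0$. Indeed, $h$ is positive at a point of $X_{\rm u}$ nearest to $y_0$, so $h(y_0)>-\operatorname{dist}(y_0,X_{\rm u})\ge c_0$.

(ii) If $Q_k$ has no predecessor, then $b_k\le0$, since $h\le\operatorname{dist}(\cdot,X_{\rm s})$. Otherwise $b_k\le a_{k+1}$, since $h(x_k)\le h(y_{k+1})+\|x_k-y_{k+1}\|$.

(iii) By (2) and (7),
$$a_k\le\varphi(v_k+b_k)-\varphi(v_k)+\eta_k.\tag{10}$$

Let $I$ be the set of chain indices $k$ such that $b_l>0$ for all $l<k$. It is an initial segment, and $a_k>0$ on $I$ by (i) and (ii). Let $a^*$ be the largest $a_k$ on $I$. Let $E$ be the largest $e_k$ over the flagged indices in $I$, with $E=0$ if there are none. Both maxima exist because $\mathcal P$ is finite.

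For $k\in I$ we have $\eta_k\le E$. We also have $b_k\le a^*$, because $b_k>0$ implies $k+1\in I$. Hence (10) gives $a^*\le(1-\alpha_1)a^*+E$, that is,
$$0<a^*\le E/\alpha_1.\tag{11}$$
In particular $E>0$. Let $k$ be the first flagged index in $I$ with $e_k=E$. Since $I$ is an initial segment, $Q_k$ is a record. We show that $\mu_h(z_k)<2E$.

By subadditivity of $\rho$,
$$\delta+\rho(h(x_k))\le\delta+\rho(v_k)+\rho(b_k)=E-\eta_k+\rho(b_k).$$
If $b_k>0$, then $\rho(b_k)\le\kappa_+a^*\le E$ by (3) and (11). If $b_k\le0$, then (10) gives $0<a_k\le\eta_k-(1-\alpha_2)|b_k|$, so $\rho(b_k)<\eta_k$ by (3). In both cases $\delta+\rho(h(x_k))<2E$.

It remains to treat the successor $y_k$. If $h(y_k)\ge0$, then (2) forces $h(y_k)\le h(x_k)$, and the bound just proved applies. If $h(y_k)<0$, we use
$$h(y_k)>c_k=\psi(v_k)-E\ge-(1-\kappa_-)\max\{-v_k,0\}-E.$$
This yields $\rho(h(y_k))\le(1-\kappa_-)\rho(v_k)+\kappa_-E$. By (9), both $\rho(v_k)$ and $\delta$ are less than $E$. Hence $\delta+\rho(h(y_k))<2E$. ∎

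### B. Synthesis algorithm

We do not know which record is the useful one. Splitting all of them at once could waste a factor $J$ even on regular problems. We therefore attach a counter to each cube, and split a cube of depth $j<J$ after it has been a record
$$\tau_j:=\min\{J,(J-j)^2\}$$
times.

---

**Algorithm 1** Barrier function synthesizer

**Require:** $Z$, $X_{\rm s}$, $X_{\rm u}$, $L$, $\delta$, $\alpha$, $\kappa_\pm$, and sampling access to $f$.

Set $\mathcal P=\{Z\}$ and sample its center. All counters start at zero. Repeat the following round.

1. Solve (6)–(7). If (8) holds, return **success** and $\hat h$.
2. Build the chain of a cube that violates (8), and find its records.
3. If there is no record, return **infeasible**.
4. Add one to the counter of each record.
5. Replace each cube whose counter has reached $\tau_j$, where $j$ is its depth, by its $2^d$ children. Sample their centers.

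---

### C. Sample complexity bounds

We state the counting argument for a general resolution, since it is used again in Section IV.

**Proposition 3.** Let $\mu:Z\to[\delta,\infty)$, and suppose that every round reaching Step 4 has a $\mu$-coarse record. Then the number of samples is at most
$$1+3\cdot2^d\sum_{j<J}\tau_jN_j(\mu).\tag{12}$$
Moreover:

(i) If $\mu$ is $\theta L$-Lipschitz with $0\le\theta<1$, then (12) is at most
$$1+C(d,\theta)\,J\,V(\mu),\qquad C(d,\theta):=6\cdot11^d\left\lceil\log_2\frac{11}{1-\theta}\right\rceil.\tag{13}$$

(ii) If $N_j(\mu)\le B2^{\beta j}$ for all $j$, with $\beta>0$, then (12) is $O(\delta^{-\beta})$. The constant depends only on $B,\beta,d,L,r_0$.

*Proof.* Let $R$ be the number of rounds that reach Step 4. Each increments the counter of a coarse cube, and a cube of depth $j$ is incremented at most $\tau_j$ times. Thus $R\le\sum_j\tau_jN_j(\mu)$. A round increments at most one counter per depth, so at most $R/\tau_j$ cubes of depth $j$ are split. Since $\sum_j1/\tau_j\le1+\pi^2/6<3$, we obtain (12).

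For (i), let $N:=\sum_jN_j(\mu)$, and assume $N\ge1$. The parent of a coarse cube is coarse. Call a non-coarse child of a coarse cube a *leaf*. There are $1+(2^d-1)N\ge2^{d-1}N$ leaves.

A leaf $Q$ satisfies $\mu(z_Q)\ge2e_Q$. Its parent contains a point, at distance at most $3r_Q$ from $z_Q$, where $\mu<4e_Q\le8Lr_Q$. Hence
$$2Lr_Q<\mu(z_Q)<11Lr_Q.$$
Fix a smallest $\mu$-net, and assign to $Q$ a net point $s$ with $\|s-z_Q\|\le\mu(z_Q)/L$. Then $|\mu(s)-\mu(z_Q)|\le\theta\mu(z_Q)$, so
$$\|s-z_Q\|<11r_Q,\qquad2(1-\theta)Lr_Q<\mu(s)<22Lr_Q.$$
For a given $s$, the second relation allows at most $\lceil\log_2(11/(1-\theta))\rceil$ depths, and the first allows at most $11^d$ cubes of each depth. Thus $3\cdot2^dN\le C(d,\theta)V(\mu)$, and (13) follows from $\tau_j\le J$.

For (ii), use $\sum_j\tau_jN_j\le B2^{\beta J}\sum_{l\ge1}l^22^{-\beta l}$ and $2^J<4(L+1)r_0/\delta$. ∎

We can now solve the first part of Problem 1.

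**Theorem 1.** Let $\alpha_1>0$ and let (3) hold. Algorithm 1 terminates for every $L$-Lipschitz $f$, and any function that it returns is an $(\bar\alpha,0)$-barrier. If an $(\alpha,\delta)$-barrier exists, the algorithm succeeds with at most
$$1+C(d,\kappa)\left\lceil\log_2\frac{2(L+1)r_0}{\delta}\right\rceil\min_hV(\mu_h)\tag{14}$$
samples, where the minimum is over all $(\alpha,\delta)$-barriers.

If also $d\ge2$, $\kappa_\pm>0$, and some $(\alpha,\delta)$-barrier is $A$-regular, then it uses $O(\delta^{-(d-1)})$ samples. The constant depends only on $A,d,L,r_0,\kappa_\pm$.

*Proof.* Flagged cubes have depth less than $J$, so only finitely many increments are possible, and the algorithm terminates. Its output is correct by Proposition 1.

Let $h$ be any $(\alpha,\delta)$-barrier. By Proposition 2, Step 3 never stops the algorithm, and Proposition 3 applies to $\mu_h$. This function is $\kappa L$-Lipschitz, which gives (14).

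Suppose that $h$ is $A$-regular, and put $\kappa_0:=\min\{\kappa_+,\kappa_-\}>0$. A coarse cube $Q$ contains a point with $|h(x)|<2e_Q/\kappa_0$, so $|h(x)|\le3e_Q/\kappa_0$ throughout $Q$. The coarse cubes of depth $j$ therefore have total volume $O(2^{-j})$. Hence $N_j(\mu_h)=O(2^{j(d-1)})$, and Proposition 3(ii) applies. ∎

*Remark 1.* The exponential constant in (14) arises only from comparing cubes with arbitrary nets. Consider a procedure that is told $\mu_h$, splits exactly the $\mu_h$-coarse cubes, and samples every center. It takes $1+2^d\sum_jN_j(\mu_h)$ samples. By (12), Algorithm 1 is within a factor $3J$ of this procedure in every dimension.

## IV. Verification problem

We now drop the decay function and ask only for an invariant set. We keep the counters, and replace Steps 1 and 2 by a reachability computation.

Let $B_Q$ be the closed ball with center $y_Q$ and radius $e_Q$, and let $\pi Q$ be the projection of $Q$ onto the state space. A cube $Q\in\mathcal P$ is *reached* if $\pi Q$ meets $X_{\rm s}$ or, recursively, the ball of a reached cube. Let $\hat{\mathbb X}$ be the union of $X_{\rm s}$ and the balls of all reached cubes.

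**Algorithm 2** is Algorithm 1 with the following first two steps. It does not use $\alpha$ or $\kappa_\pm$.

1. If $\hat{\mathbb X}\cap X_{\rm u}=\emptyset$, return **success** and $\hat{\mathbb X}$.
2. Choose a chain $Q_0,\dots,Q_T$ in $\mathcal P$ such that $B_{Q_0}$ meets $X_{\rm u}$, $\pi Q_k$ meets $B_{Q_{k+1}}$ for $k<T$, and $\pi Q_T$ meets $X_{\rm s}$. Flag its cubes of depth less than $J$, and find the records.

We say that a set $\mathbb X$ with $X_{\rm s}\subseteq\mathbb X\subseteq\mathbb R^n\setminus X_{\rm u}$ has *margin $\delta$* if $\operatorname{dist}(f(z),\mathbb R^n\setminus\mathbb X)\ge\delta$ for all $z\in\mathbb X\times W$.

For $x\in D$, let $\sigma(x)$ be the infimum of the $s\ge0$ for which some finite sequence in $D$ leads from $\mathbb X$ to $x$ and satisfies $\|x_{t+1}-f(x_t,w_t)\|\le s$ with $w_t\in W$. This is the size of the additive perturbation needed to reach $x$, with no limit on time. Define
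$$\mu_{\mathbb X}(z):=\max\{\operatorname{dist}(f(z),\mathbb R^n\setminus\mathbb X),\ \sigma(x)\}.$$
If $\mathbb X$ has margin $\delta$, then $\sigma\ge\delta$ outside $\mathbb X$, and hence $\mu_{\mathbb X}\ge\delta$ on $Z$.

**Theorem 2.** Algorithm 2 terminates for every $L$-Lipschitz $f$. Any set that it returns is invariant, contains $X_{\rm s}$, and avoids $X_{\rm u}$. If some set has margin $\delta$, the algorithm succeeds. For every such set $\mathbb X$ and every $\mu$ with $\delta\le\mu\le\mu_{\mathbb X}$, the conclusions of Proposition 3 hold.

In particular, for every decay function $\alpha$, with $\alpha_1=0$ allowed, and every $(\alpha,\delta)$-barrier $h$, they hold for
$$\mu(x,w)=\delta+\begin{cases}|\varphi(h(x))|,&h(x)\le0,\\ \alpha(h(x)),&h(x)>0.\end{cases}\tag{15}$$
If $L>1$, the number of samples is then at most $1+C(d,1/L)\,J\,V(\mu)$.

*Proof.* Termination follows as in Theorem 1. On success, $\hat{\mathbb X}\subseteq D$. Any $z\in\hat{\mathbb X}\times W$ lies in a reached cube $Q$, so $f(z)\in B_Q\subseteq\hat{\mathbb X}$.

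Consider a chain from Step 2. Choose points $p_{-1}\in B_{Q_0}\cap X_{\rm u}$, $p_k\in\pi Q_k\cap B_{Q_{k+1}}$ for $0\le k<T$, and $p_T\in\pi Q_T\cap X_{\rm s}$. The points $z_k':=(p_k,w_{Q_k})\in Q_k$ satisfy
$$\|p_{k-1}-f(z_k')\|\le e_k+Lr_k<2e_k.\tag{16}$$
Let $l$ be the smallest index with $p_l\in\mathbb X$, so that $0\le l\le T$. Let $k$ be the first index in $\{0,\dots,l\}$ at which $e_k$ is largest.

Since $p_{k-1}\notin\mathbb X$, inequality (16) gives $\operatorname{dist}(f(z_k'),\mathbb R^n\setminus\mathbb X)<2e_k$. The sequence $p_l,p_{l-1},\dots,p_k$ starts in $\mathbb X$ and has perturbations smaller than $2e_k$, so $\sigma(p_k)<2e_k$. Thus
$$\delta\le\mu(z_k')\le\mu_{\mathbb X}(z_k')<2e_k.$$
Hence $Q_k$ is $\mu$-coarse and flagged, and it is a record by the choice of $k$. Step 3 never stops the algorithm, and the proof of Proposition 3 applies unchanged.

For (15), take $\mathbb X=S(0)$. If $h(x)\le0$, then
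$$\operatorname{dist}(f(z),\mathbb R^n\setminus\mathbb X)\ge-h(f(z))\ge\delta+|\varphi(h(x))|.$$
If $h(x)>0$ and $s<\delta+\alpha(h(x))$, choose $b\in[0,h(x))$ with $s\le\delta+\alpha(b)$. Since $\varphi(b)-\delta+s\le b$, no sequence with perturbations at most $s$ leaves $S(b)$. Therefore $\sigma(x)\ge\delta+\alpha(h(x))$. Finally, (15) is 1-Lipschitz, so (13) holds with $\theta=1/L$. ∎

Inside $S(0)$, the resolution (15) is that of [7] with $\bar\alpha=1$, the most economical choice there. The theorem also covers slow attraction. Suppose that $d\ge2$, $\alpha_2<1$, and $\alpha(y)\ge c\min\{y,1\}^p$ for $y>0$, where $c>0$ and $p\ge1$. If $h$ is $A$-regular, the volume argument of Theorem 1 gives $N_j=O(2^{j(d-1/p)})$. Algorithm 2 then uses $O(\delta^{-(d-1/p)})$ samples without knowing $p$.

## V. Lower bounds

In this section, $Z=[-4,4]^d$, $L=8$, and $\mathcal O:=\{x:\|x\|\ge4\}$. A system is *unsafe* if it has a trajectory from $X_{\rm s}$ to $X_{\rm u}$.

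We allow any adaptive, randomized procedure, and do not ask it to output a certificate. It is *sound* if it reports success with probability at most $1/3$ on every unsafe $L$-Lipschitz system. The *cost* of a family of systems with common $X_{\rm s}$ and $X_{\rm u}$ is the least $q$ such that some sound procedure succeeds on each member, within $q$ samples, with probability at least $2/3$.

We use two standard decision-tree arguments. The second is the bound for an OR of ANDs (cf. [20]), which we prove in the form needed.

**Proposition 4.**

(i) Suppose that $f_1,\dots,f_M$ differ from $f_0$ only on pairwise disjoint sets. If, for each $i\ge1$, a procedure's probabilities of success within $q$ samples on $f_0$ and $f_i$ differ by at least $1/3$, then $q\ge M/3$.

(ii) Let $M$ be a multiple of 4. Consider $L$-Lipschitz systems $f_\xi$, $\xi\in\{0,\dots,M\}^K$, and pairwise disjoint *zones* $Z_{k,i}$, $1\le k\le K$, $1\le i\le M$. Suppose that $f_\xi$ is independent of $\xi$ outside the zones, and that on $Z_{k,i}$ it depends on $\xi$ only through whether $\xi_k=i$. Suppose that $f_\xi$ is unsafe whenever $\xi$ has no zero entry. Then the family of systems with exactly one zero entry costs at least $KM/24$.

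*Proof.* Stop the procedure after $q$ samples. For (i), runs on $f_0$ and $f_i$ with the same random choices agree until the $i$-th set is sampled. The run on $f_0$ therefore samples each set with probability at least $1/3$.

For (ii), draw $\xi$ uniformly from $\{1,\dots,M\}^K$, and let $\xi^k$ be $\xi$ with entry $k$ set to zero. Use the same random choices in all runs. The run on $\xi^k$ is independent of $\xi_k$, and agrees with the run on $\xi$ until $Z_{k,\xi_k}$ is sampled. Given the run on $\xi^k$, this zone is not among the first $M/4$ zones visited in row $k$ with probability at least $3/4$.

Let $p_k$ be the probability that the run on $\xi^k$ visits at least $M/4$ zones of row $k$. Soundness gives $\frac34(\frac23-p_k)\le\frac13$, so $p_k\ge\frac29$. The run on $\xi$ thus visits at least $M/4$ zones of row $k$ with probability at least $\frac34p_k\ge\frac16$. Summing over $k$ gives $q\ge KM/24$. ∎

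**Theorem 3.** The following hold for all sufficiently small $\delta$, with $A$ and all implied constants independent of $\delta$.

(a) *The exponent.* Let $d\ge2$ and $\alpha_1>0$. Some system with an $A$-regular $(\alpha,\delta)$-barrier costs $\Omega(\delta^{-(d-1)})$.

(b) *The logarithm.* Let $n=2$, $m=1$ and $\kappa_\pm=1/8$. Let $\alpha(y)=y/2$ for $y\ge0$ and $\alpha(y)=7y/8$ for $y<0$. Some family costs $\Omega(\delta^{-1/2}\log(1/\delta))$, although each member has an $(\alpha,\delta)$-barrier with $V(\mu_h)=O(\delta^{-1/2})$.

(c) *Decay outside the set.* Let $n\ge2$, $m=0$ and $\alpha(y)=7y/8$. Some family costs $\Omega(\delta^{-n})$, although each member has a convex, $A$-regular $h$ that satisfies Definition 1 with (2) restricted to $S(0)$.

(d) *The controller.* Let $m=0$, $\alpha(y)=y/2$ and $\kappa_\pm=1/4$. Let the procedure sample the open loop $\mathbf f(x,u)$, and require soundness only for plants that no input sequence keeps safe. Some family of control-affine plants, with $n$ inputs and a known input matrix, costs $\Omega(\delta^{-n})$. Yet each member has a constant feedback whose closed loop has an $(\alpha,\delta)$-barrier with $V(\mu_h)=O(\log(1/\delta))$.

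*Proof.* We write $\operatorname{sat}$ for coordinatewise clipping to $[-1,1]$, $\mathbf e$ for the first unit vector, and $(s)_+:=\max\{s,0\}$.

**(a)** Put $\Delta:=2\delta/\alpha_1$, $X_{\rm s}:=[-1,1]^n$, $X_{\rm u}:=\{\|x\|\ge1+\Delta\}$, and $f_0(x,w):=\operatorname{sat}(x)$. The regular function $h(x):=\|x\|-1-\Delta/2$ satisfies
$$h(f_0(z))=\min\{h(x),-\Delta/2\}\le\varphi(h(x))-\delta,$$
because $\varphi$ is nondecreasing and $\varphi(y)\ge y+\delta$ for $y\le-\Delta/2$.

Choose $\Omega(\Delta^{-(d-1)})$ points $z_i$, pairwise at least $2\Delta$ apart, in $\{x\in X_{\rm s}:x_1=1\}\times W$. Each system $f_i(z):=f_0(z)+(\Delta-\|z-z_i\|)_+\mathbf e$ is unsafe, and Proposition 4(i) applies.

**(b)** We place $K$ obstacles of different scales in series. Let $K$ be the largest integer with $16^{-K}\ge48\delta$, and put
$$M:=4^K=\Theta(\delta^{-1/2}),\qquad s_i:=4^{-K-i},\qquad t_i:=i/(K+1).$$
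Write $x=(t,y)$, and set $X_{\rm s}:=\{(t_1,0)\}$ and $X_{\rm u}:=\{(1,0)\}\cup\mathcal O$. For $1\le i\le K$, let $D_i(z)$ be the distance from $z$ to the segment $\{(t_i,0)\}\times[0,Ms_i]$. This segment contains the points $z_{i,l}:=(t_i,0,ls_i)$, $1\le l\le M$. Define
$$F_\xi(z):=\min\Big\{\min_i\big(s_i+4D_i(z)\big),\ \min_{i:\,\xi_i\ne0}8\|z-z_{i,\xi_i}\|\Big\},$$
$$f_\xi(z):=\Big(\operatorname{sat}\big(t+\tfrac1{K+1}\big),\ \min\{1,F_\xi(z)\}\Big).$$
The term $8\|z-z_{i,l}\|$ is less than $s_i+4D_i(z)$ only if $\|z-z_{i,l}\|<s_i/4$. These balls are disjoint and serve as zones. If $\xi$ has no zero entry, the disturbances $w=\xi_is_i$ move $(t_i,0)$ to $(t_{i+1},0)$, and finally to $(1,0)$. Proposition 4(ii) gives the cost $\Omega(KM)$.

We now construct a barrier when $\xi_k=0$. For $1\le i\le K+1$, set
$$H_i:=-6^{k-i}s_k\quad(i\le k),\qquad H_i:=3^{k-i}s_k\quad(i>k).$$
Put $\beta_k:=s_k$ and $\beta_i:=0$ for $i\ne k$. Here $\varphi$ has slope $1/2$ on positive arguments and $1/8$ on negative ones. Checking the cases $i<k$, $i=k$ and $i>k$ gives, for $i\le K$,
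$$H_{i+1}-\beta_i\le\varphi(H_i)-s_K/24,\qquad s_i/|H_i|\le(3/4)^{|i-k|}.\tag{17}$$
Note that $s_K/24\ge2\delta$ and $|H_i|\le(3/8)^K$. Let $H$ interpolate the values $H(t_i)=H_i$ piecewise linearly, and be constant beyond the end nodes. For large $K$ it is 1-Lipschitz, with $|H|\le1/8$. Define
$$g(t,y):=H(t)-|y|,\qquad h(x):=\max\{g(x)/2,\ \|x\|-3\}.$$
Then $h$ is 1-Lipschitz, has the required signs on $X_{\rm s}$ and $X_{\rm u}$, and equals $g/2$ where $\|x\|\le3/2$.

If $F_\xi(z)>1$, then $g(f_\xi(z))\le-7/8\le\varphi(g(x))-2\delta$, because $g\ge-33/8$ on $D$. Otherwise, the term attaining $F_\xi(z)$ gives an index $i$ with $F_\xi(z)\ge\beta_i+4D_i$, where $D_i=D_i(z)$. We have $|g(x)-H_i|\le2D_i$, and by (17)
$$g(f_\xi(z))\le H_{i+1}-\beta_i-3D_i\le\varphi(H_i)-3D_i-2\delta\le\varphi(g(x))-2\delta.\tag{18}$$
Since $\varphi$ is nondecreasing and positively homogeneous, $h$ satisfies (2) in both cases.

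It remains to bound $V(\mu_h)$. Where $F_\xi>1$, the resolution $\mu_h$ is bounded below by a constant, and $O(1)$ net points suffice. Elsewhere, take $i$ as above. If $D_i\le|H_i|/4$, then $|h(x)|\ge|H_i|/4$. If $D_i>|H_i|/4$, then (18) gives $h(f_\xi(z))\le-D_i/2$. Hence
$$\mu_h(z)\ge\max\{D_i,|H_i|\}/64.$$
For each $i$ and each $R=2^l|H_i|\le16$ with integer $l\ge0$, cover the box $\{z\in Z:D_i(z)\le R\}$ at radius $R/1024$. This takes $O(1+Ms_i/R)$ points. Choosing for each $z$ the smallest such $R\ge D_i(z)$ shows that these points complete a $\mu_h$-net. There are $O(K)$ values of $R$ for each $i$, so (17) gives
$$V(\mu_h)=O\Big(K^2+M\sum_is_i/|H_i|\Big)=O(M).$$

**(c)** We use $K$ parallel obstacles of the same scale. Let $K+1:=\lfloor1/(16\delta)\rfloor$ and $\Delta:=1/(K+1)$. Write $x=(v,\lambda)\in\mathbb R^{n-1}\times\mathbb R$, and set
$$X_{\rm s}:=[-1,1]^{n-1}\times\{\Delta\},\qquad X_{\rm u}:=\{\lambda\ge1\}\cup\mathcal O.$$
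Let $G(\lambda):=k\Delta$ when $|\lambda-k\Delta|\le\Delta/4$, for integers $|k|\le K+1$. Extend $G$ affinely between these intervals and by constants beyond them. It is nondecreasing and 2-Lipschitz, and $G(\lambda)\ge\lambda-\Delta/4$ for $\lambda\le1$.

Let $\mathcal T$ apply the tent map $s\mapsto\max\{-1,1-2|s|\}$ to each coordinate. Choose points $v_1,\dots,v_M\in[-1,1]^{n-1}$, pairwise at least $\Delta$ apart, where $M=\Theta(\Delta^{-(n-1)})$ is a multiple of 4. Define $f_\xi$ by $v^+=\mathcal T(v)$ and
$$\lambda^+=\max\Big\{G(\lambda),\ \max_{k:\,\xi_k\ne0}\Big[(k+1)\Delta-8\max\big\{0,\ \|v-v_{\xi_k}\|-\tfrac\Delta8,\ k\Delta-\lambda\big\}\Big]\Big\}.$$
For $\lambda\le(k-\frac14)\Delta$, the $k$-th bracket is at most $\lambda-\frac34\Delta<G(\lambda)$. For $\lambda\ge(k+\frac34)\Delta$, it is at most $(k+1)\Delta\le G(\lambda)$. In between, $G(\lambda)\ge k\Delta$. The bracket can therefore exceed $G(\lambda)$ only if
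$$(k-\tfrac14)\Delta<\lambda<(k+\tfrac34)\Delta,\qquad\|v-v_{\xi_k}\|<\Delta/4.$$
These conditions define disjoint zones. They also show that $\lambda^+\le\max\{\lambda,-1\}+\frac54\Delta$.

Suppose that $\xi$ has no zero entry. Every box with nonempty interior in $[-1,1]^{n-1}$ is mapped onto that cube by a positive iterate of $\mathcal T$. Hence some orbit of $\mathcal T$ passes within $\Delta/8$ of $v_{\xi_1},\dots,v_{\xi_K}$, in this order. Each inequality $\lambda\ge k\Delta$, $k\le K$, is preserved by the dynamics, and the $k$-th passage improves it to $\lambda\ge(k+1)\Delta$. The system is unsafe, and Proposition 4(ii) gives the cost $\Omega(KM)=\Omega(\delta^{-n})$.

If $\xi_k=0$, take
$$h(x):=\max\{\lambda-(k+\tfrac14)\Delta,\ \|x\|-3,\ -1\}.$$
This function is convex, regular and 1-Lipschitz, and has the required signs. On $S(0)$ we have $\lambda^+\le k\Delta$ and $\max\{\lambda,-1\}\le h(x)+(k+\frac14)\Delta$. Therefore
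$$\lambda^+-(k+\tfrac14)\Delta\le\min\{-\tfrac14\Delta,\ h(x)+\tfrac54\Delta\}\le\tfrac18h(x)-\tfrac1{16}\Delta,$$
where the last step averages the two terms with weights $7/8$ and $1/8$. The other two terms of $h(f_\xi(x))$ are at most $-1$. Since $\Delta\ge16\delta$, inequality (2) holds on $S(0)$.

**(d)** Put $\Delta:=64\delta$, $x_0:=2\mathbf e$ and $p:=\Delta\mathbf e$. Set $X_{\rm s}:=\{x_0\}$, $X_{\rm u}:=\{0\}\cup\mathcal O$ and $U:=\{u:\|u-\mathbf e/2\|\le1/8\}$. For $\xi\in U$, define
$$\mathbf f_\xi(x,u):=\beta(x)u+\big(b(x-p)+b(x-\xi)\big)\mathbf e,$$
where $\beta(x):=(1-2\|x-x_0\|)_+$ and $b(v):=(\Delta-\|v\|/2)_+$. Let $\mathbf f_0$ omit the term $b(x-\xi)$. Under $\mathbf f_0$, every trajectory goes from $x_0$ to $U$ and then to $0\in X_{\rm u}$. Taking $\xi$ on a grid of spacing $4\Delta$ in $U$, Proposition 4(i) gives the cost $\Omega(\delta^{-n})$.

For small $\delta$, the three terms of $\mathbf f_\xi$ have disjoint supports. The closed loop $f:=\mathbf f_\xi(\cdot,\xi)$ is 2-Lipschitz, with $f(x_0)=\xi$ and $f(\xi)=p$. It also satisfies $\|f(x)-p\|\le\|x-p\|/2$. Where $\beta(x)=0$, this holds because the coefficient of $\mathbf e$ lies between $\Delta-\|x-p\|/2$ and $\Delta$. Where $\beta(x)>0$, it follows from $\|f(x)\|\le5/8$ and $\|x\|\ge3/2$. Consequently,
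$$g(x):=\min\{\|x-x_0\|,\ \|x-\xi\|/4,\ \|x-p\|/16\}$$
satisfies $g(f(x))\le g(x)/2$. Since $g\ge4\delta$ on $X_{\rm u}$, the function $h:=g-2\delta$ is an $(\alpha,\delta)$-barrier.

Finally, $\mu_h\ge\delta/2+g/4$. A $\mu_h$-net therefore needs $O(1)$ points for each dyadic distance scale, from $\delta$ to $8$, around each of $x_0$, $\xi$ and $p$. This gives $V(\mu_h)=O(\log(1/\delta))$. ∎

## VI. Conclusions

For a given Lipschitz closed loop that admits a barrier with a margin on its whole domain, the savings of level-dependent sampling do not require knowing the barrier. Refining only the records of a counterexample comes within a logarithmic factor of the best net in fixed dimension, and attains the optimal order for regular barriers when $d\ge2$. Neither the given controller nor the decay outside the invariant set can simply be dropped from Theorem 1.

Our example for the logarithm uses a disturbance and two decay slopes, and the exact factor for undisturbed systems or a single linear rate remains open. We have not addressed noisy samples or running time, and have not evaluated the algorithms numerically.
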